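# Conditions for simultaneous leave-one-out stability in learning theory

Claude

*Autonomous unpublished manuscript*

**A learning algorithm is cross-validation leave-one-out (CV$_{\rm loo}$) stable if deleting a training example usually has little effect on the error at that example. Poggio, Rifkin, Mukherjee and Niyogi used this property to characterize the consistency of empirical risk minimization (ERM)$^{1,2}$. Their theory lets a few examples in every training set be exceptions. Here we ask whether the exceptions can be removed. Can a consistent algorithm, confined to its hypothesis space, be stable at all of its examples at once, with probability tending to one uniformly over distributions? We study countable hypothesis spaces. For deterministic symmetric algorithms the answer can be no, even when the Vapnik–Chervonenkis (VC) dimension is at most two. For randomized algorithms it is yes whenever the losses are bounded and form a uniform Glivenko–Cantelli class. If examples are deleted in pairs, then for randomized binary classification on a countable domain the answer is yes exactly when the Littlestone dimension is finite. In that setting, simultaneous stability under one deletion characterizes batch learnability, and under two deletions it characterizes online learnability.**

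Suppose that a diagnostic rule is learned from patient records. Each patient may ask whether the rule would have diagnosed them differently had their own record been left out. Classical stability results say that for almost every patient it would not. There may nevertheless be a few, in nearly every training set, for whom it would. We want to know whether accurate learning requires such examples.

Let $f_S$ be the hypothesis learned from $S=(z_1,\dots,z_n)$, let $S^i$ be $S$ without $z_i$, and let $V$ be the loss (Box 1). We call an algorithm **simultaneously CV$_{\rm loo}$ stable** if, for every $\varepsilon>0$,

$$\lim_{n\to\infty}\ \sup_\mu\ \mathbb P\Big(\max_{i\le n}|V(f_{S^i},z_i)-V(f_S,z_i)|>\varepsilon\Big)=0. \tag{1}$$

For a classifier, this says that with high probability every fitted label equals its leave-one-out prediction. The training error then equals the leave-one-out error exactly.

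Condition (1) comes from reading the definition printed in ref. 1 literally. The surrounding text and the companion paper$^2$ show that a weaker condition was intended, with the maximum outside the probability, and we do not dispute the results proved for it.

The difference matters even for ERM over two classifiers $h_0,h_1$ that agree at $x_0$ and differ at $x_1$. Number them so that, given $n-1$ copies of an example at $x_0$, ERM returns $h_0$ with probability at least $1/2$. Give the example $(x_1,h_1(x_1))$ mass $1/n$, and the example at $x_0$ the rest. With probability tending to $1/e$ the rare example occurs once, and deleting it then flips its prediction at least half the time. We therefore ask whether *some* consistent algorithm satisfies (1). Earlier notions of stability do not settle this (Box 2).

As in ref. 1, the output must belong to the hypothesis space $\mathcal H$. Without this requirement one could, when the inputs are distinct, overwrite each fitted value by its leave-one-out prediction. With it, the $n$ leave-one-out predictions, which come from different runs, must be matched by a single member of $\mathcal H$.

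---

### Box 1
### Formal definitions

**Data and errors.** The examples $z_i=(x_i,y_i)$ are drawn independently from $\mu$. The space $\mathcal H$ is countable, with a fixed enumeration, and the loss $V$ is measurable with values in $[0,1]$. We write

$$I[f]=\int V(f,z)\,d\mu,\qquad I_S[f]=\frac1n\sum_iV(f,z_i),\qquad I^*=\inf_{f\in\mathcal H}I[f],$$

and $\|f-g\|=\int|V(f,z)-V(g,z)|\,d\mu$. The training set without the examples indexed by $D$ is $S^D$.

**Algorithms.** A *deterministic* algorithm maps the unordered training set into $\mathcal H$. A *randomized* algorithm may also use a random seed and a uniform tag $u_i\in[0,1]$ attached to each example. Seed, tags and data are independent. The output lies in $\mathcal H$ and is a measurable function of the seed and the unordered tagged examples. Deleting an example removes its tag and leaves the seed and the other tags unchanged.

**Consistency.** An algorithm is consistent if $I[f_S]-I^*\to0$ in probability, uniformly in $\mu$.

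**Uniform convergence.** The losses form a uniform Glivenko–Cantelli (uGC) class if

$$R_n=\sup_\mu\mathbb E\sup_{f\in\mathcal H}|I_S[f]-I[f]|\to0 .$$

Every algorithm then generalizes.

**Classification.** Here the input space $X$ is countable, the labels are binary and $V$ is the zero–one loss. Finite VC dimension is equivalent both to the uGC property and to the existence of a consistent algorithm$^3$. A distribution is *noise-free* if $I[h]=0$ for some $h\in\mathcal H$.

**Littlestone dimension.** A decision tree queries an input at each node and branches on its label. For $G\subseteq\mathcal H$, ${\rm Ldim}(G)$ is the largest depth of a complete tree in which every branch is followed by some member of $G$, with ${\rm Ldim}(\emptyset)=-1$. It is at least the VC dimension, and its finiteness characterizes online learnability$^4$.

---

### Box 2
### Earlier notions of stability

Uniform stability$^5$ implies (1), but for a deterministic classifier under the zero–one loss it forbids any change of prediction. Cross-validation stability$^6$ and the conditions that characterize general learnability$^7$ concern one perturbed example at a time, or an average over examples.

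Dagan and Feldman$^8$ obtained nearly optimal randomized learners for VC classes in which replacing one example changes the probability of any prediction by at most $\gamma$. They also showed that expected error $\alpha\le1/4$ in VC dimension $d$ requires $\gamma\ge(d-1)/(8\alpha n)$. Summing such bounds over $n$ examples therefore gives no information about (1). Label memorization$^9$ and pointwise replicability$^{10}$ are likewise measured one point at a time.

Stability of the whole output under every small perturbation is a tool in private data analysis$^{11}$. Finite Littlestone dimension is known to characterize private learning$^{12}$ and the existence of uniformly leave-one-out stable regularized ERM$^{13}$. Those conditions hold for worst-case data. The conditions here concern only typical training sets, and only the predictions at the deleted points.

---

Sometimes (1) has a simple solution. Take noise-free thresholds on the line, with distinct inputs, and predict 1 strictly above the smallest positive example. That example is misclassified whether or not it is present, and no other deletion has any effect. This rule needs a hypothesis that cuts just beyond a data point. Such hypotheses can be hidden from the learner.

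**Theorem A.** *There is a countable class of classifiers on a countable domain, of VC dimension at most two, for which no consistent deterministic algorithm is simultaneously CV$_{\rm loo}$ stable. For each consistent deterministic algorithm there are infinitely many $n$ at which*

$$\sup_{\mu\ \text{noise-free}}\mathbb P\big(f_{S^i}(x_i)\ne f_S(x_i)\text{ for some }i\big)=1 .$$

Randomization removes the obstruction, for regression as well as classification, and with no assumption on the noise.

**Theorem B.** *Let $\mathcal H$ be countable, and let the losses be bounded and form a uGC class. Then some consistent randomized algorithm with values in $\mathcal H$ is simultaneously CV$_{\rm loo}$ stable. Moreover, with probability tending to one uniformly in $\mu$, there are at most two distinct hypotheses among $f_S,f_{S^1},\dots,f_{S^n}$, and each has expected error $I^*+o(1)$.*

By uniform convergence, this algorithm minimizes the empirical error up to $o(1)$, and its expected and empirical errors change by $o(1)$ under every deletion. It thus meets all three conditions of CVEEE$_{\rm loo}$ stability$^1$ with the maximum inside the probability.

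The idea is to make a harmful deletion lead to a much more accurate fit. The algorithm selects a few random blocks of examples, of very different sizes, and imitates an almost minimizer of the empirical error on the smallest block. Deleting a member of that block destroys it, and the algorithm moves to the next one. For the next block the deleted example is a fresh test point, so the new fit reproduces the old loss there.

This protects the deleted example, but the move may change predictions at other examples. A second deletion detects such changes. Call a classification algorithm **simultaneously leave-two-out stable** if, with probability tending to one uniformly in $\mu$, we have $f_{S^D}(x_i)=f_S(x_i)$ for all $D$ with $|D|\le2$ and all $i\in D$.

**Theorem C.** *For a countable class $\mathcal H$ of classifiers on a countable domain, the following are equivalent:*

1. *Some consistent randomized algorithm with values in $\mathcal H$ is simultaneously leave-two-out stable.*
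2. *$\mathcal H$ has finite Littlestone dimension.*
3. *For every sequence $k_n=o(n)$, some consistent randomized algorithm with values in $\mathcal H$ satisfies $f_{S^D}=f_S$ for all $|D|\le k_n$ at once, with probability tending to one uniformly in $\mu$.*

Theorem A is proved in Box 3, Theorem B in Boxes 4 and 5, and Theorem C in Box 6.

For classifiers, then, the hierarchy of simultaneous stability has two levels. One deletion can be tolerated on every learnable class. A class that tolerates two also tolerates any prescribed sublinear number, with no change at all in the hypothesis. Thresholds on the integers lie at the first level and not the second.

Our results are asymptotic. The blocks in Theorem B grow very quickly, and we do not claim a practical algorithm or an optimal rate. We also leave open which classes admit a deterministic algorithm satisfying (1), and whether Theorem C remains true when the output may be an arbitrary classifier.

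---

### Box 3
### Proof of Theorem A

The construction iterates Danzer's power operation on complexes$^{14}$ and was suggested by the free pseudospaces of model theory$^{15}$. Colouring samples by a learner's behaviour is a method from private learning$^{12}$, also used for positive-only learning$^{16}$.

**The class.** Fix $q\ge2$. Let $W_0$ have one element and let $\mathcal C_0=\{\emptyset,W_0\}$. Let $W_{j+1}$ be the set of functions $W_j\to\{1,\dots,q\}$. For $w\in W_{j+1}$ and $A\subseteq W_j$, let $\langle w,A\rangle$ be the set of functions that agree with $w$ outside $A$. Define

$$\mathcal C_{j+1}=\{\emptyset\}\cup\{\langle w,A\rangle:w\in W_{j+1},\ A\in\mathcal C_j\}.$$

The inputs are the sets $C\in\mathcal C_j$, and the hypothesis $w\in W_j$ labels $C$ by 1 exactly when $w\in C$. Take the disjoint union over all $(j,q)$, with each hypothesis equal to 0 outside its own component.

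**Step 1: the VC dimension is at most two.** Three shattered inputs would lie in one component. They would be sets $C^1,C^2,C^3\in\mathcal C_j$ with elements $w_1,w_2,w_3$ such that $w_a\in C^b$ exactly when $a\ne b$. This is impossible for $j=0$.

Suppose it occurs in $\mathcal C_{j+1}$, and let $A^b\in\mathcal C_j$ be the set of free coordinates of $C^b$. Since $w_2\in C^1$ and $w_1\notin C^1$, they differ at some $v\notin A^1$. Both lie in $C^3$, so $v\in A^3$. Also $w_3\in C^1$, so $w_3(v)=w_2(v)\ne w_1(v)$. Since $w_1,w_3\in C^2$, we get $v\in A^2$.

Thus $v\in(A^2\cap A^3)\setminus A^1$. By symmetry, $A^1,A^2,A^3$ form the same configuration in $\mathcal C_j$. Induction excludes it.

**Step 2: an unpredictable chain.** We define a random strictly increasing chain $\emptyset=C_0\subset\dots\subset C_{j+1}=W_j$ in $\mathcal C_j$, with $C_1$ a singleton. For $j=0$ there is one choice. Given the chain $(A_k)$ in $\mathcal C_j$, draw an independent uniform $w\in W_{j+1}$ and put $C_0=\emptyset$ and $C_{k+1}=\langle w,A_k\rangle$.

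The chain in $\mathcal C_j$ has the following property for $1\le k\le j$: *given all its other members, $C_k$ is uniform on $q$ sets, any two of which intersect in $C_{k-1}$.*

To verify the inductive step, first take $k=1$. The other members determine the chain $(A_l)$ and the values of $w$ outside the singleton $A_1$. This leaves $q$ equally likely singletons for $C_1$. For $k\ge2$, knowing the other members is equivalent to knowing $w$ and all $A_l$ with $l\ne k-1$. The claim follows from the induction hypothesis and $\langle w,A\rangle\cap\langle w,A'\rangle=\langle w,A\cap A'\rangle$.

**Step 3: the learner must cut at a training example.** Fix a consistent deterministic algorithm. For nonempty $E\subseteq\{1,\dots,j\}$, let $h_E$ be its output on the examples $(C_k,1)$, $k\in E$. Let $k(E)$ be the least $k\le j$ with $h_E(C_k)=1$, or $\infty$ if there is none. Because the chain increases, $h_E(C_k)=1$ exactly when $k\ge k(E)$.

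If $k\notin E$, then $h_E$ is determined by the members other than $C_k$. Step 2 gives

$$\mathbb P(k(E)=k)=\mathbb P(h_E\in C_k\setminus C_{k-1})\le1/q .$$

For $q>j2^j$ we can therefore fix a chain with $k(E)\in E\cup\{\infty\}$ for every $E$. Colour $E$ by the rank of $k(E)$ in $E\cup\{\infty\}$.

**Step 4: contradiction.** Suppose that the supremum in Theorem A is some $p_n<1$ for all $n>n_0\ge1$. By consistency and uniform convergence, there is $n_1\ge2n_0$ such that, for every noise-free $\mu$, the training error at size $n_1$ is below $1/2$ with probability at least $1/2$. Choose $M$ so that $n_1^2/M$ is less than $1/2$ and less than $1-p_n$ for all $n_0<n\le n_1$.

For large $j$, Ramsey's theorem gives $J\subseteq\{1,\dots,j\}$ of size $M$ in which all subsets of size $n$ have the same colour $r_n$, for each $n\le n_1$. Let $\mu$ be uniform on $\{(C_k,1):k\in J\}$. It is noise-free, as witnessed by the element of $C_1$.

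Consider $n$ distinct examples, listed in increasing order. The $i$th is labelled 1 by $f_S$ exactly when $i\ge r_n$. It is labelled 1 by $f_{S^i}$ exactly when $i\ge r_{n-1}+1$. The sample is therefore stable exactly when $r_n=r_{n-1}+1$.

For $n_0<n\le n_1$ the examples are distinct with probability greater than $p_n$, so this equation must hold. Hence $r_{n_1}-1\ge n_1-n_0\ge n_1/2$. Every sample of $n_1$ distinct examples then has training error at least $1/2$. Such samples have probability greater than $1/2$, a contradiction. ∎

---

### Box 4
### Two tools

**Almost minimizers are close.** Let $M_K(S)$ be the set of $f$ with $I_S[f]\le\inf_g I_S[g]+K/n$. Caponnetto and Rakhlin$^{17}$ showed that the diameter of such sets tends to zero for Donsker classes; see also ref. 18. We need a version that is uniform in $\mu$.

**Lemma.** *For a uGC class and fixed $K>0$, $\sup_\mu\mathbb E\,{\rm diam}\,M_K(S)\to0$, where the diameter is measured in $\|\cdot\|$.*

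*Proof.* Put $\Phi_n=n\,\mathbb E\inf_f I_S[f]$. As $I_S$ is the average of the $I_{S^i}$, the ratio $\Phi_n/n$ is nondecreasing. For any $s\ge1$, therefore,

$$\Phi_{n+s}-\Phi_n\ge s\Phi_n/n\ge s(I^*-R_n).$$

Choose $f,g\in M_K(S)$ at distance at least half the diameter. Both have mean expected error at most $I^*+R_n+K/n$. Add $s$ fresh examples and put $\xi_l=V(f,z_{n+l})-V(g,z_{n+l})$. Use whichever of $f,g$ does better on the fresh examples. The identity $\min(a,b)=\frac12(a+b)-\frac12|a-b|$ gives

$$\Phi_{n+s}-\Phi_n\le K+s(I^*+R_n+K/n)-\tfrac12\mathbb E\Big|\sum_l\xi_l\Big| .$$

Thus $\mathbb E|\sum_l\xi_l|\le2K+4sR_n+2sK/n$.

Now condition on $S$, and let $\xi'_l$ be independent copies of the $\xi_l$. The Khintchine and Cauchy–Schwarz inequalities give

$$2\,\mathbb E\Big|\sum_l\xi_l\Big|\ge\mathbb E\Big|\sum_l(\xi_l-\xi_l')\Big|\ge\tfrac12\sqrt s\,\mathbb E|\xi_1-\xi_1'|\ge\tfrac12\sqrt s\,\big(\mathbb E|\xi_1|-|\mathbb E\xi_1|\big).$$

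Since $s|\mathbb E\xi_1|\le\mathbb E|\sum_l\xi_l|$, it follows that $\|f-g\|=\mathbb E|\xi_1|\le5s^{-1/2}\,\mathbb E|\sum_l\xi_l|$. Averaging over $S$ gives $\limsup_n\sup_\mu\mathbb E\|f-g\|\le10K/\sqrt s$ for every $s$. ∎

**Tuning without instability.** Parameters must change with $n$, but should not change when examples are deleted. We use random rounding, as in replicable algorithms$^{19}$. Let the seed contain a uniform $\zeta\in[0,1]$, and put

$$v=\lfloor\zeta+\log_2n\rfloor .$$

Then $2^{v-1}\le n<2^{v+1}$. For $k\le n/2$, the value of $v$ is the same at all sizes $n-k,\dots,n$, except with probability at most $2k/n$. Accuracy parameters will depend on $n$ only through $v$.

---

### Box 5
### Proof of Theorem B

Covering $\mathcal H$ with a subsample, selecting on the full sample and then relabelling are ideas from private and stable learning$^{8,20}$. Simultaneous stability comes from the hierarchy of blocks. We first fix $\delta\in(0,1)$.

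**Parameters.** Take a large integer $L$ and put $\rho=L^{-2/3}$. Starting from $\eta_1=\delta$, define for $t=1,\dots,L$

$$\gamma_t=\eta_t/2,\qquad\eta_{t+1}=\delta\gamma_t/m_t .$$

Here $m_t>m_{t-1}$ is chosen so that, for every $\mu$, a sample $T$ of $m_t$ examples satisfies, with probability at least $1-\delta$,

$$\|f-g\|\le\gamma_t+\frac1{m_t}\sum_{z\in T}|V(f,z)-V(g,z)|\quad\text{for all }f,g\in\mathcal H. \tag{2}$$

This is possible because absolute differences of a bounded uGC class are uGC, by symmetrization and contraction$^{21}$. Put $Q=(2+1/\gamma_L)^{m_L}$ and $K=4Qm_L/\delta$.

Besides $\zeta$, the seed contains the following independent uniform variables: shifts $\theta_1,\dots,\theta_L\in[0,1]$, a tolerance $\kappa\in(0,K]$, and a number $U_B\in[0,1]$ for every finite set $B$ of integers.

**Blocks.** Give $z_i$ the address $\lceil8^vu_i\rceil$. A set of $m_t$ examples with address set $B$ is a *block of level $t$* if $U_B\le\rho/\binom n{m_t}$. Which indices form blocks is independent of the values of the examples.

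**Cells.** The *pattern* of $f$ on a block $T$ of level $t$ is

$$\big(\lfloor V(f,z)/\gamma_t+\theta_t\rfloor\big)_{z\in T}.$$

Patterns partition $\mathcal H$ into at most $Q$ cells. Let ${\rm rep}_T(f)$ be the first hypothesis in the cell of $f$, and call it the representative of that cell. If (2) holds for $T$, every cell has diameter at most $\eta_t$.

The *excess* of a cell is $n(\inf_{\rm cell}I_S-\inf_{\mathcal H}I_S)$. Among the cells of excess less than $\kappa$, take the one whose representative comes first, and call this representative $g_T$. Such a cell exists, because some cell has excess zero, and it contains a member of $M_K(S)$.

**The algorithm.** If two addresses coincide, some level has two blocks, or there are fewer than two blocks, return the first hypothesis. Otherwise list the blocks as $T_1,T_2,\dots$ by increasing level and return

$$f_S={\rm rep}_{T_1}(g_{T_2}).$$

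In the analysis, all $o(1)$ terms are uniform in $\mu$ for fixed $\delta$.

**Step 1: deletion only destroys blocks.** With probability $1-o(1)$ the addresses are distinct and deletion does not change $v$. The numbers of blocks at different levels are then independent binomial variables of mean $\rho$. Since $L\rho^2\to0$ and $L\rho\to\infty$, we can choose $L$, depending only on $\delta$, so that with probability at least $1-\delta$ no level has two blocks and at least three levels have one.

The expected number of intersecting pairs of blocks of different levels is $O(1/n)$. Passing from $n$ to $n-1$ slightly raises the threshold for $U_B$. The expected number of subsets of $S$ that fall between the old and new thresholds is $\sum_t\rho m_t/(n-m_t)=O(1/n)$.

Outside an event of probability $\delta+o(1)$, therefore, the blocks are disjoint and, for every $i$, the blocks of $S^i$ are exactly the blocks of $S$ that omit $z_i$.

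Condition on $\zeta$, the tags and the $U_B$, and assume these properties. Let $t$ be the level of $T_1$ and put $\eta=\eta_{t+1}$. Write $g_2=g_{T_2}$ and $g_3=g_{T_3}$, and set

$$f={\rm rep}_{T_1}(g_2),\qquad f'={\rm rep}_{T_2}(g_3).$$

**Step 2: $g_2$ and $g_3$ are stable.** Deleting at most $m_L$ examples outside a block leaves its cells unchanged and moves each excess by at most $m_L$. The blocks $T_2,T_3$ have at most $2Q$ cells together. With probability at least $1-4Qm_L/K=1-\delta$, the tolerance $\kappa$ is farther than $m_L$ from all their excesses. In that case, for $a=2,3$, the hypothesis $g_a$ is unchanged by every deletion of at most $m_L$ examples outside $T_a$.

**Step 3: they are close.** With probability at least $1-3\delta-o(1)$, inequality (2) holds for $T_1,T_2,T_3$ and, by the lemma, ${\rm diam}\,M_K(S)\le\eta_L\le\eta$. Then $g_2$ and $g_3$ are each within $\eta$ of a member of $M_K(S)$, so

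$$\|g_2-g_3\|\le3\eta,\qquad\|f'-g_3\|\le\eta,\qquad\|f-g_2\|\le\delta. \tag{3}$$

In particular $f$ and $f'$ are within $2\delta$ of $M_K(S)$. By uniform convergence, both have expected error at most $I^*+5\delta$, except with further probability $o(1)$.

**Step 4: their patterns on $T_1$ agree.** Recompute $g_2,g_3,f'$ from the same blocks $T_2,T_3$, but evaluate the excesses without the examples in $T_1$. The recomputed hypotheses are independent of those examples and of $\theta_t$. On the event of Step 2 they equal the original ones.

For fixed numbers $a,b$, the random shift makes $\lfloor a/\gamma_t+\theta_t\rfloor$ and $\lfloor b/\gamma_t+\theta_t\rfloor$ differ with probability at most $|a-b|/\gamma_t$. Two hypotheses $g,g'$ independent of $T_1$ and $\theta_t$ thus have different patterns on $T_1$ with conditional probability at most

$$m_t\|g-g'\|/\gamma_t=\delta\|g-g'\|/\eta .$$

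Apply this to the recomputed hypotheses and use (3). Outside a further event of probability at most $4\delta$, the hypotheses $g_2,g_3,f'$ have the same pattern on $T_1$. By definition, $f$ has that pattern too.

**Step 5: all deletions at once.** Suppose that all these events occur, which has probability at least $1-9\delta-o(1)$. Then $f_S=f$, and there are three cases.

- If $z_i\notin T_1\cup T_2$, the two lowest blocks and $g_2$ are unchanged, so $f_{S^i}=f$.
- If $z_i\in T_2$, the two lowest blocks become $T_1,T_3$. By Step 4, $f_{S^i}={\rm rep}_{T_1}(g_3)=f$.
- If $z_i\in T_1$, they become $T_2,T_3$, so $f_{S^i}=f'$. By Step 4, $|V(f',z_i)-V(f,z_i)|\le\gamma_t\le\delta$.

For each $\delta$, the failure probability is at most $10\delta$ once $v$ is large enough. Letting $\delta=\delta(v)$ tend to zero sufficiently slowly gives a single algorithm with all the stated properties. ∎

---

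### Box 6
### Proof of Theorem C

Statement 3 implies statement 1 on taking $k_n=2$.

**Statement 1 implies statement 2.** Consistency forces finite VC dimension $d$. Suppose that ${\rm Ldim}(\mathcal H)=\infty$. We use two known facts.

- For every $N$ there are inputs $x_1,\dots,x_N$ and hypotheses $h_0,\dots,h_N$ with $h_b(x_a)=1$ exactly when $a>b$ (a theorem of Shelah; see ref. 12).
- For $\beta>0$ there is $P(d,\beta)<\infty$ with the following property. For any random member $h$ of $\mathcal H$, at most $P(d,\beta)$ inputs can satisfy $\mathbb P(h(x)\ne h(x'))>\beta$ pairwise. This is the packing bound$^{22}$ applied to the dual class, whose VC dimension is less than $2^{d+1}$ (ref. 23).

Fix $n$, put $\beta=n^{-2}$, and choose an even $M>n^3+P(d,\beta)$. Consider a set $E=\{a_1<\dots<a_n\}\subseteq\{1,\dots,N\}$ and integers $0\le m\le n$ and $1\le i<n$. Label the first $m$ inputs of $E$ by 0 and the others by 1. Delete $x_{a_i}$ and $x_{a_{i+1}}$ and run the algorithm. Let $p(E,m,i)$ be the probability, over seed and tags, that its output gives these two inputs different labels.

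Colour $E$ by the set of pairs $(m,i)$ with $p(E,m,i)>\beta$. For large $N$, Ramsey's theorem gives a set $J$ of size $M$ whose $n$-element subsets all have the same colour.

This colour is empty. If it contained $(m,i)$, we could place the $n-2$ retained inputs at the two ends of $J$ and choose the deleted pair freely among the $M-n+2$ inputs between them. The labelled training set would not depend on that choice. A single random hypothesis would then separate each of these pairs with probability greater than $\beta$, contradicting the packing bound.

Let $\mu$ be uniform on the inputs indexed by $J$, labelled by the threshold that splits $J$ in half. With probability at least $1-2/n$, the sampled inputs are distinct and every two consecutive ones receive equal predictions when both are deleted. If $S$ is also leave-two-out stable, $f_S$ is constant on the sample. But with probability tending to one, both constant labellings have training error at least $1/3$, whereas consistency and uniform convergence make the training error of $f_S$ tend to zero. Along these distributions the probability of stability thus tends to zero.

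**Statement 2 implies statement 3.** This direction adapts the irreducibility method of private learning$^{24,25}$ and a Ramsey argument from proper online learning$^{26}$.

Let $d={\rm Ldim}(\mathcal H)$ and fix $\varepsilon>0$. Say that $G\subseteq\mathcal H$ *$s$-imitates* a function $g:X\to\{0,1\}$ if, on every set of at most $s$ inputs, $g$ agrees with some member of $G$.

The sets $\{x:h(x)\ne g(x)\}$, $h\in\mathcal H$, form a class of VC dimension at most $d$. By the $\varepsilon$-net theorem$^{27}$, there is $s=s(d,\varepsilon)$ such that

$$G\text{ $s$-imitates }g\ \Longrightarrow\ \text{for every $S$, some }h\in G\text{ has }|I_S[h]-I_S[g]|\le\varepsilon. \tag{4}$$

*Step 1: a finite set of imitators.* There is $c=c(d,s)\ge s$ such that, whenever $\mathcal H$ $c$-imitates $g$, some set $N(g)\subseteq\mathcal H$ of size at most $c$ already $s$-imitates $g$.

Choose $J$ so that every $s$-colouring of the pairs from $\{1,\dots,J\}$ has a monochromatic set of size $2^{d+2}$, and put $c=sJ$. Start with any $h_1$. If $\{h_1,\dots,h_j\}$ does not $s$-imitate $g$, choose an $s$-tuple $P_j$ of inputs on which none of these hypotheses agrees entirely with $g$. Then choose $h_{j+1}$ agreeing with $g$ on $P_1,\dots,P_j$, which is possible for $j\le J$.

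Suppose that $P_1,\dots,P_J$ are all defined. Colour $i<j$ by a position in $P_j$ at which $h_i$ differs from $g$. From a monochromatic set, take hypotheses and inputs alternately. This gives $2^{d+1}$ of each, with the $a$th hypothesis differing from $g$ at the $b$th input exactly when $a\le b$. Binary search then shows that ${\rm Ldim}(\mathcal H)\ge d+1$, a contradiction. So the process stops within $J$ steps. Fix one resulting set $N(g)$ for each such $g$.

*Step 2: a list that seldom changes.* Put $\ell_d=0$ and $\ell_{r-1}=2\ell_r+c$. For nonempty $G\subseteq\mathcal H$, let $r=r(G)\in\{0,\dots,d\}$ be least such that some decision tree of depth at most $\ell_r$ splits $G$ into classes of Littlestone dimension at most $r$. Fix such a tree. Let $\Gamma(G)$ be the set of functions $g:X\to\{0,1\}$ such that

$${\rm Ldim}\{h\in G:h=g\text{ on }P\}\ge r\quad\text{whenever }|P|\le\ell_r+c .$$

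In particular, $G$ $c$-imitates every member of $\Gamma(G)$.

We have $|\Gamma(G)|\le2^{\ell_r}$. Otherwise two members reach the same leaf and differ at some $x$. Take $P$ to be the path to that leaf together with $x$. Each label at $x$ then leaves a subclass of dimension at least $r$ in the leaf, so the leaf has dimension at least $r+1$.

Also, $\Gamma(G)\neq\emptyset$. Suppose otherwise, and consider any leaf of dimension $r$. At every $x$, at least one label reduces the dimension of that leaf; let $g(x)$ be the opposite label. Since $g\notin\Gamma(G)$, some $P$ violates the displayed condition. Extend the leaf by querying $P$. Every new leaf has dimension less than $r$, whether or not it agrees with $g$ on $P$. Doing this at all such leaves gives a tree of depth at most $2\ell_r+c$ with all dimensions below $r$. This contradicts the minimality of $r$ if $r\ge1$, and $G\ne\emptyset$ if $r=0$.

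Finally, $G\subseteq G'$ implies $r(G)\le r(G')$, and in case of equality $\Gamma(G)\subseteq\Gamma(G')$. The pair $(r(G),|\Gamma(G)|)$ is thus nondecreasing in lexicographic order and takes at most $\Lambda=\sum_{r=0}^d2^{\ell_r}$ values. Nested classes with the same pair have the same list.

*Step 3: the algorithm.* Let the seed contain independent uniform $\xi,\xi'\in[0,1]$. Put $e=\min_hI_S[h]$ and $G_S(\theta)=\{h:I_S[h]\le\theta\}$. Let $\theta$ be the least point of the grid $\varepsilon(\mathbb Z+\xi)$ greater than $e$. Return the first member of

$$\mathcal N=\bigcup_{g\in\Gamma(G_S(\theta))}N(g)$$

whose empirical error is at most $\theta+2\varepsilon+\varepsilon\xi'$. Such a member exists by two applications of (4). Its empirical error is at most $e+4\varepsilon$.

Fix any $S$ and put $\alpha=k_n/n$. Deleting at most $k_n$ examples changes every empirical error by at most $\alpha$. For all such deletions, therefore,

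$$G_S(\theta-\alpha)\subseteq G_{S^D}(\theta)\subseteq G_S(\theta+\alpha).$$

The threshold $\theta$ is uniform on $(e,e+\varepsilon]$. Suppose it is farther than $\alpha$ from both endpoints and from the fewer than $\Lambda$ thresholds at which the pair in Step 2 changes. Then no such deletion changes $\theta$ or $\mathcal N$. Suppose also that $\theta+2\varepsilon+\varepsilon\xi'$ is farther than $\alpha$ from the empirical errors of the at most $c\Lambda$ members of $\mathcal N$. Then no such deletion changes the output.

The total failure probability is at most $2(1+c)\Lambda\alpha/\varepsilon$. Because $k_n/n\to0$, we can let $\varepsilon=\varepsilon(v)$ tend to zero so slowly that this bound also tends to zero (Box 4). Uniform convergence gives consistency. ∎

---

1. Poggio, T., Rifkin, R., Mukherjee, S. & Niyogi, P. General conditions for predictivity in learning theory. *Nature* **428,** 419–422 (2004).
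2. Mukherjee, S., Niyogi, P., Poggio, T. & Rifkin, R. Learning theory: stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. *Adv. Comput. Math.* **25,** 161–193 (2006).
3. Shalev-Shwartz, S. & Ben-David, S. *Understanding Machine Learning* (Cambridge Univ. Press, 2014).
4. Littlestone, N. Learning quickly when irrelevant attributes abound. *Machine Learn.* **2,** 285–318 (1988).
5. Bousquet, O. & Elisseeff, A. Stability and generalization. *J. Machine Learn. Res.* **2,** 499–526 (2002).
6. Kutin, S. & Niyogi, P. Almost-everywhere algorithmic stability and generalization error. *Proc. UAI* (2002).
7. Shalev-Shwartz, S., Shamir, O., Srebro, N. & Sridharan, K. Learnability, stability and uniform convergence. *J. Machine Learn. Res.* **11,** 2635–2670 (2010).
8. Dagan, Y. & Feldman, V. PAC learning with stable and private predictions. *Proc. COLT* (2020).
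9. Feldman, V. Does learning require memorization? A short tale about a long tail. *Proc. STOC* (2020).
10. Hopkins, M., Impagliazzo, R. & Ye, C. Approximate replicability in learning. arXiv:2510.20200 (2025).
11. Thakurta, A. G. & Smith, A. Differentially private feature selection via stability arguments, and the robustness of the Lasso. *Proc. COLT* (2013).
12. Alon, N., Bun, M., Livni, R., Malliaris, M. & Moran, S. Private and online learnability are equivalent. *J. ACM* **69,** 28 (2022).
13. Ross, S. & Bagnell, J. A. Stability conditions for online learnability. arXiv:1108.3154 (2011).
14. Danzer, L. Regular incidence-complexes and dimensionally unbounded sequences of such, I. *Ann. Discrete Math.* **20,** 115–127 (1984).
15. Tent, K. The free pseudospace is $n$-ample, but not $(n+1)$-ample. *J. Symb. Log.* **79,** 410–428 (2014).
16. Ben-David, S., Mansouri, F. & Mehrotra, A. Deterministic proper positive-only learning is independent of ZFC. arXiv:2611.29737 (2026).
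17. Caponnetto, A. & Rakhlin, A. Stability properties of empirical risk minimization over Donsker classes. *J. Machine Learn. Res.* **7,** 2565–2583 (2006).
18. Kur, G., Putterman, E. & Rakhlin, A. On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508 (2023).
19. Impagliazzo, R., Lei, R., Pitassi, T. & Sorrell, J. Reproducibility in learning. *Proc. STOC* (2022).
20. Beimel, A., Nissim, K. & Stemmer, U. Learning privately with labeled and unlabeled examples. *Proc. SODA* (2015).
21. Ledoux, M. & Talagrand, M. *Probability in Banach Spaces* (Springer, 1991).
22. Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* **69,** 217–232 (1995).
23. Assouad, P. Densité et dimension. *Ann. Inst. Fourier* **33,** 233–282 (1983).
24. Ghazi, B., Golowich, N., Kumar, R. & Manurangsi, P. Sample-efficient proper PAC learning with approximate differential privacy. *Proc. STOC* (2021).
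25. Lyu, X. Private learning of Littlestone classes, revisited. arXiv:2510.00076 (2025).
26. Hanneke, S., Livni, R. & Moran, S. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *Proc. COLT* (2021).
27. Haussler, D. & Welzl, E. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.* **2,** 127–151 (1987).
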